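# Smoothing by Overparameterization: Joint Inference for Stationary Points via Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function with $M$ stationary points can be written as a template composed with a diffeomorphism, and the diffeomorphism can be expanded in $p$ basis functions. Existing posterior theory for this model takes the template as known, the truth as finite-dimensional, and $p^3/n$ as small. We determine the posterior in the opposite regime, $n^{1/3+\varepsilon}\le p\le n^{1-\varepsilon}$, with a nonparametric truth, an estimated template, and a uniform prior on the square-root slope. In this regime, adding parameters smooths the fit. At $p\asymp n^{3/7}$, the posterior of the stationary points is asymptotically normal and contracts at the minimax rate $n^{-2/7}$, with no logarithmic factor. For $p=o(n^{3/7})$, its standard deviations are asymptotically twice the sampling standard deviations, whatever the function, design and noise level. Halving a credible ellipsoid therefore gives a joint confidence region with exact asymptotic coverage. Beyond $n^{3/7}$, coverage generically tends to zero. A parallel theorem for function values includes monotone regression.

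## 1 Introduction

The peaks and troughs of a curve are often its most interpretable features, as with the latencies of an event-related potential. When their number is known, one wants a fit with that many extrema and a joint confidence region for their locations. We study this problem in the model
$$
Y_i=f_0(X_i)+\epsilon_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\dots,n,
$$
where the $X_i$ are i.i.d. on $[0,1]$ and independent of the errors.

For thrice differentiable $f_0$, kernel estimators locate an extremum at rate $n^{-2/7}$ (Müller, 1985), but they do not control the number of extrema. Unimodal least squares does, and Shoung and Zhang (2001) bounded its error at a quadratic peak by $n^{-1/5}$ up to logarithms.

Among Bayesian methods, Yoo and Ghosal (2019) obtained credible regions for a mode under an unconstrained Gaussian spline prior. At this smoothness their radius is of order $(\log n/n)^{2/7}$, and coverage is secured by a sufficiently large inflation factor. Li et al. (2024) index all extrema by one scalar, prove a normal mixture limit, and derive marginal confidence intervals. Wheeler et al. (2017) build the number of extrema into a spline prior.

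Price, Pati and Ning (2025), following Dasgupta et al. (2020), write $f=g\circ\gamma$. The template $g$ has stationary points $b_1<\dots<b_M$, and the warp $\gamma$ has $p$ parameters. The stationary points $\gamma^{-1}(b_k)$ of $f$ are then ordered and have a joint posterior. Their analysis rests on a quadratic expansion of the likelihood in all $p$ parameters. It assumes a known template and a correctly specified warp, and its Bernstein–von Mises theorem requires at least $p^3/n\to0$. They leave estimated templates open.

We show that this model supports valid joint inference when $p^3/n\to\infty$, through a different mechanism. Heuristically, a uniform prior gives a small neighborhood of $\gamma$ a mass of about
$$
\exp\Big\{\frac p2\int_0^1\log\gamma'\Big\}.
$$
This rate function is familiar from random spectral measures (Gamboa and Rouault, 2010). Its second variation is a roughness penalty with weight proportional to $p$. The information about $\gamma$ vanishes quadratically at a stationary point, so the local posterior precision is a multiple of the harmonic oscillator $-d^2/dt^2+t^2$. The factor two in our main theorem comes from a scaling identity for its Green function.

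Conservative coverage is known for Gaussian smoothing priors in linear models, including rescaled Brownian motion (Sniekers and van der Vaart, 2015; Yang et al., 2017). Chakraborty and Ghosal (2021) computed the coverage of a Gaussian posterior projected onto the monotone functions, and recalibrated it. Zhou et al. (2024) showed that high-dimensional truncated normal priors can bias constrained fits. Our posterior is neither conjugate nor projected, and its prior treats all frequencies alike. We know of no earlier limit theorem for stationary points in this setting.

Section 2 specifies the model. Section 3 states the results, and Section 4 discusses their scope. Proofs not given in the text are in the Supplementary Materials.

## 2 Stationary Point Constrained Regression

### 2.1 Model Setup

Fix $0<b_1<\dots<b_M<1$, a constant $B$, and a known $\sigma>0$. The monotone case $M=0$ is allowed, with an empty minimum read as $1$.

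**Assumption 1 (Smoothness).** The design density $w$ is $B$-Lipschitz and $w\ge1/B$. The truth is $f_0=g_0\circ\gamma_0$, where

- $\|g_0\|_{C^3}\le B$, $g_0'(b_k)=0$ for all $k$, and $|g_0'(u)|\ge B^{-1}\min_k|u-b_k|$;
- $\gamma_0$ is an increasing bijection of $[0,1]$ with $\|\gamma_0\|_{C^2}\le B$ and $\gamma_0'\ge1/B$.

The targets are $\theta_k^*=\gamma_0^{-1}(b_k)$. We do not assume that $\gamma_0$ lies in a finite-dimensional model.

### 2.2 Parameterizing $\gamma$

Put $N=p+1$, and let $V\subset L^2[0,1]$ be the span of $\cos(\pi jx)$, $0\le j\le p$. For $q$ in the unit sphere of $V$, set
$$
\gamma(x)=\int_0^xq^2,\qquad f=g\circ\gamma,\qquad \theta_k=\gamma^{-1}(b_k).
$$
These are the warps of Price et al. (2025), whose coefficients are exponential coordinates on this sphere. Our prior $\Pi$ is the uniform distribution on the sphere. Equivalently, the orthonormal cosine coefficients of $q$ are i.i.d. standard normal and then normalized.

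**Assumption 2 (Growth of $p$).** For some $\varepsilon>0$, $\;n^{1/3+\varepsilon}\le p\le n^{1-\varepsilon}$.

### 2.3 Estimating the Template

The working template $g$ may depend on the data in any way. Given $g$, we write $\Pi_n$ for the posterior and $E_n$ for posterior expectation.

**Assumption 3 (Template Accuracy).** With probability tending to one, $g'(b_k)=0$ for all $k$, and $\|g-g_0\|_{C^2}\le\delta_n:=n^{-3/7}\log n$.

These assumptions can be met without knowing $f_0$. Suppose that $f_0\in C^3$ has exactly $M$ stationary points, all interior and nondegenerate. Take a family of $C^3$ templates $g_\lambda$, nondegenerate as in Assumption 1 and locally Lipschitz in the vector $\lambda$ of heights at $0,b_1,\dots,b_M,1$. Let $g_0$ have the heights of $f_0$, and define $\gamma_0=g_0^{-1}\circ f_0$ on each monotone piece. Near $\theta_k^*$, the signed square root of $|f_0-f_0(\theta_k^*)|$ is $C^2$ with nonzero derivative, and the same holds for $g_0$ near $b_k$. Hence $\gamma_0$ is a $C^2$ diffeomorphism.

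A local quadratic smoother estimates $f_0$ uniformly at rate $(\log n/n)^{3/7}$ (Stone, 1982). A near-best uniform approximation of this smoother by a function with $M$ extrema has the same accuracy, and so do its heights $\hat\lambda$. Thus $g=g_{\hat\lambda}$ satisfies Assumption 3, without sample splitting.

## 3 Asymptotic Analysis

### 3.1 Limit Theory for the Stationary Points

Let $M\ge1$ and $c_0=\Gamma(1/4)/\{4\Gamma(3/4)\}\approx0.740$. Define
$$
h_k=\Big\{\frac{N\sigma^2}{2n\,w(\theta_k^*)f_0''(\theta_k^*)^2}\Big\}^{1/4},\qquad
s_k^2=\frac{2c_0h_k}{N},\qquad
r_n=n^{-1/8}p^{-3/8}+\sqrt{p/n}.
$$
Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 1.** *Under Assumptions 1–3,*
$$
W_2\Big(\Pi_n(\theta\in\cdot\,),\ \mathcal N\big(\hat\theta,\operatorname{diag}(s_1^2,\dots,s_M^2)\big)\Big)=o_P(r_n),
\qquad
\hat\theta_k=\theta_k^*+\beta_k+\tfrac12s_kZ_k .
$$
*Here $(Z_1,\dots,Z_M)$ converges in law to $\mathcal N(0,I_M)$, and the $\beta_k$ are deterministic with $|\beta_k|\le C\sqrt{p/n}$. These statements are uniform over the models in Assumption 1, provided Assumption 3 holds uniformly. For a fixed model,*
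$$
\beta_k=-h_k^2\Big\{\sqrt\pi\,c_0\,\frac{\gamma_0''(\theta_k^*)}{\gamma_0'(\theta_k^*)}+o(1)\Big\}.
$$

The effective bandwidth $h_k$ increases with $p$, while $s_k\asymp n^{-1/8}p^{-3/8}$ decreases. Dimension thus plays the reverse of its usual role in the trade-off between bias and variance.

The proof works simultaneously for all templates allowed by Assumption 3, and $\hat\theta$ does not depend on $g$. The theorem therefore also holds if $g$ is sampled jointly with $q$, under any prior restricted to such templates.

Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance of $\theta$. With $\chi$ the $(1-\alpha_0)$-quantile of $\chi^2_M$, put
$$
C(t)=\{\vartheta:(\vartheta-\bar\theta)^T\Sigma^{-1}(\vartheta-\bar\theta)\le t^2\chi\}.
$$

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

1. *If $p=o(n^{3/7})$, then $\Pi_n\{\theta\in C(1)\}\to1-\alpha_0$ in probability and, with the uniformity of Theorem 1,*
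$$
\mathbb P\{\theta^*\in C(1)\}\to\mathbb P(\chi_M^2\le4\chi),\qquad \mathbb P\{\theta^*\in C(1/2)\}\to1-\alpha_0 .
$$
2. *If $p\asymp n^{3/7}$, the posterior contracts to $\theta^*$ at rate $n^{-2/7}$. This rate is minimax for large $B$, even when $g_0$ is known.*
3. *If $p/n^{3/7}\to\infty$ and $\gamma_0''(\theta_k^*)\ne0$ for some $k$, then $\mathbb P\{\theta^*\in C(t)\}\to0$ for every fixed $t$.*

*Proof.* If $p=O(n^{3/7})$, then $r_n\asymp s_k$. Theorem 1 gives $\bar\theta=\hat\theta+o_P(r_n)$ and $\Sigma=\operatorname{diag}(s_k^2)+o_P(r_n^2)$. If $p=o(n^{3/7})$, then also $\beta_k=o(s_k)$. This proves part 1 and the upper bound in part 2.

For the lower bound, add to $\gamma_0$ a smooth bump at $\theta_1^*$ of width $h=n^{-1/7}$ and height $ch^2$. This moves $\theta_1^*$ by order $h^2$ and changes $f_0$ by $O(h^3)$ on an interval of length $O(h)$. The Kullback–Leibler divergence is $O(nh^7)=O(1)$, so the two-point bound applies.

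In part 3, $|\bar\theta_k-\theta_k^*|$ is of exact order $r_n$, whereas $\Sigma_{kk}=o_P(r_n^2)$. ∎

For one stationary point, a 95% credible interval has limiting coverage 99.99%, and a 67.3% credible interval has limiting coverage 95%. The correction requires no estimate of the curvature or the design density. Running the model at two dimensions also removes the bias at the optimal rate.

**Corollary 2.** *Fix a model, suppose Assumptions 1 and 3 hold, and let $N\asymp n^{3/7}$. Let $\bar\theta'$ be the posterior mean when $N$ is replaced by $4N$. Then*
$$
\Sigma^{-1/2}(2\bar\theta-\bar\theta'-\theta^*)\Rightarrow\mathcal N(0,c_1^2I_M),\qquad c_1^2=1+2^{-7/2}-\tfrac43(\sqrt2-1)\approx0.536 .
$$
*Hence $C(c_1)$, recentered at $2\bar\theta-\bar\theta'$, has diameter $O_P(n^{-2/7})$ and limiting coverage $1-\alpha_0$.*

### 3.2 Limit Theory for Function Values

**Theorem 2.** *Fix a model satisfying Assumptions 1–3, with $M\ge0$, and a point $x\in(0,1)$ with $f_0'(x)\neq0$. Put*
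$$
h_x^2=\frac{N\sigma^2}{2n\,w(x)f_0'(x)^2},\qquad s_x^2=\frac{f_0'(x)^2h_x}{N}.
$$
*Then*
$$
W_2\big(\Pi_n(f(x)\in\cdot\,),\ \mathcal N(\hat f,s_x^2)\big)=o_P\{(np)^{-1/4}+p/n\},
$$
*where, with $Z\Rightarrow\mathcal N(0,1)$,*
$$
\hat f=f_0(x)+h_x^2\Big\{f_0'(x)\frac{\gamma_0''(x)}{\gamma_0'(x)}+o(1)\Big\}+\frac{s_xZ}{\sqrt2}.
$$

At an ordinary point, the calibration factor is $\sqrt2$ and the critical dimension is $n^{3/5}$. The resulting rate $n^{-2/5}$ improves on the rate $n^{-1/3}$ of isotonic least squares.

### 3.3 Auxiliary Results

The cosine basis is not local, so conditioning on the warp outside an interval does not leave a simple model inside it. We first pass to a local cosine basis in the frequency variable, using the construction of Coifman and Meyer (1991).

**Lemma 1.** *The space $V$ has an orthonormal basis $(\varphi_\alpha)$ arranged in $O(\log N)$ levels. On a level with $n_j$ elements, the widths are $d_\alpha=1/n_j$ and the centers $x_\alpha$ are $(l+\frac12)/n_j$, $0\le l<n_j$. Moreover $\varphi_\alpha(x)=\operatorname{Re}\{e^{i\pi Nx}a_\alpha(x)\}$, where on $[0,1]$*
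$$
|a_\alpha(x)|\le Cd_\alpha^{-1/2}e^{-c\sqrt{|x-x_\alpha|/d_\alpha}},\qquad |a_\alpha'(x)|\le Cd_\alpha^{-3/2}.
$$

On a short interval, the wide basis functions add up to almost a pure tone. The square of a pure tone contributes an almost linear function to $\gamma$, which is harmless. This lets us bound the posterior on successively shorter intervals, as is done for Coulomb gases by Leblé (2017) and Bauerschmidt et al. (2017). On the last interval we integrate by parts, in the manner of Stein's method and of Johansson (1998). Rosa (2026) also uses Stein's method for Bernstein–von Mises theorems.

To state the outcome, let $x_0$ be a stationary point, with $\nu=1$, or the point of Theorem 2, with $\nu=0$. Put
$$
\rho=\gamma_0'(x_0),\quad \kappa=f_0^{(\nu+1)}(x_0),\quad \Theta=\frac{n\,w(x_0)\kappa^2}{\sigma^2},\quad h=\Big(\frac Nn\Big)^{1/(2\nu+2)},\quad r=\sqrt{h/N}+h^2 .
$$
Let $G$ be the Green function on $\mathbb R$, with pole $x_0$, of the operator $-\frac N2\frac{d^2}{dx^2}+\Theta(x-x_0)^{2\nu}$. Define
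$$
\xi=\frac{\gamma(x_0)-\gamma_0(x_0)}\rho,\qquad
\hat\xi=\frac N{2\rho}\int_0^1G\gamma_0''+\frac\kappa{\sigma^2}\sum_i\epsilon_i(X_i-x_0)^\nu G(X_i),\qquad \zeta=\frac{\xi-\hat\xi}r .
$$
When $\nu=1$, a subscript $k$ refers to $x_0=\theta_k^*$, and $\zeta=(\zeta_1,\dots,\zeta_M)$. When $\nu=0$, there is a single coordinate. Write $v_k$ for the corresponding value of $G(x_0)/r^2$.

**Proposition 1.** *There is $c>0$ such that, with probability tending to one, every smooth $\Phi$ satisfies*
$$
\big|E_n\{\zeta_k\Phi(\zeta)-v_k\partial_k\Phi(\zeta)\}\big|\le n^{-c}\big\{E_n(|\Phi(\zeta)|^2+|\nabla\Phi(\zeta)|^2)\big\}^{1/2}.
$$
*On the same event, $\theta_k-\theta_k^*+\xi_k$ (if $\nu=1$) and $f(x_0)-f_0(x_0)-\kappa\xi$ (if $\nu=0$) have $L^2(\Pi_n)$ norm at most $n^{-c}r$.*

## 4 Conclusion

The template–diffeomorphism model gives calibrated joint inference for stationary points far beyond the range of a parametric expansion. Its dimension acts as a smoothing parameter, and $n^{3/7}$ is both the optimal order and the threshold for coverage.

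Several questions remain. Our prior is uniform on the sphere, and the proof does not cover the flat prior on exponential coordinates in the appendix of Price et al. (2025). Like their theory, ours needs a smooth template, which excludes the Hermite cubic. We confine the template to a neighborhood of the truth through a pilot estimate, and we do not treat a data-driven choice of $p$. The results are asymptotic, and we have not assessed their accuracy in small samples.

## A Supplementary Materials

Constants depend only on $B,\sigma,\varepsilon$ and the $b_k$, and in Theorem 2 also on $x$ and $f_0'(x)$. We write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le C(\log n)^Cb$. A quantity is *negligible* if it is smaller than every negative power of $n$, and we drop such terms without comment. An event is *overwhelming* if its complement has negligible posterior probability. Set
$$
\Delta=\gamma-\gamma_0,\qquad F=g\circ\gamma-g\circ\gamma_0,\qquad e=(g_0-g)\circ\gamma_0,
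$$
and let $\gamma(J)$ be the increment of $\gamma$ over an interval $J$.

By Bernstein's inequality and a union bound, with probability tending to one every interval $J\subset[0,1]$ satisfies
$$
\Big|\sum_{X_i\in J}\epsilon_i\Big|+\Big|\#\{i:X_i\in J\}-n\int_Jw\Big|\le C(\sqrt{n|J|}+1)\log n .
$$
Through Section A.5 we fix data with this property, and any template satisfying the bounds of Assumption 3. Cutting an interval $I$ into $m\le n|I|$ equal cells and summing by parts in each gives
$$
\Big|\sum_{X_i\in I}\epsilon_i\phi(X_i)\Big|+\Big|\sum_{X_i\in I}\phi(X_i)-n\int_I\phi w\Big|
\lessapprox\sqrt{n|I|}\Big\{\sqrt m\,\|\phi\|_\infty+\frac{\operatorname{TV}(\phi)}{\sqrt m}\Big\}. \tag{S.1}
$$
For large $n$ we have $|g'(u)|\ge(2B)^{-1}\min_k|u-b_k|$. Hence, on each monotone piece of $g$,
$$
|g(u)-g(u')|\ge c|u-u'|^2. \tag{S.2}
$$

### A.1 Proof of Lemma 1

Put $t_0=0$, $n_j=\lceil(N-t_j)/2\rceil$ and $t_{j+1}=t_j+n_j$, stopping on reaching $N$. Then $1\le n_j/n_{j+1}\le3$. Let $\omega_{j+1}=n_j/8$. Choose $\phi\ge0$ of Gevrey class 2, vanishing on $(-\infty,-1]$, with $\phi(t)^2+\phi(-t)^2=1$. Define the windows
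$$
B_0(t)=\tfrac12\phi\Big(\frac{t_1-|t|}{\omega_1}\Big),\qquad
B_j(t)=\phi\Big(\frac{t-t_j}{\omega_j}\Big)\phi\Big(\frac{t_{j+1}-t}{\omega_{j+1}}\Big)\quad(j\ge1).
$$
For $\alpha$ on level $j$, set
$$
a_\alpha(x)=\frac2{\sqrt{n_j}}\sum_{t\in\mathbb Z}B_j(t)\cos\{\pi x_\alpha(t-t_j)\}\,e^{i\pi(t-N)x}.
$$

To check orthonormality, start from the discrete cosine basis of each frequency block $t_j\le t<t_{j+1}$. Its vectors are $\sqrt{2/n_j}\cos\{\pi x_\alpha(t-t_j)\}$, with the entry at $t_j$ divided by $\sqrt2$. At every interior junction, rotate the coordinate pairs $(t_j+s,t_j-s)$, $1\le s<\omega_j$, with cosine $\phi(s/\omega_j)$ and sine $\phi(-s/\omega_j)$. These pairs are disjoint. Since $\cos\{\pi x_\alpha(t-t_j)\}$ is even about $t_j$ and odd about $t_{j+1}$, the rotated vectors are the coefficient vectors of the $\varphi_\alpha$ in the basis $1,\sqrt2\cos(\pi tx)$.

The Fourier transform of $B_j$ at $s$ is bounded by $Cn_je^{-c\sqrt{n_j|s|}}$. Poisson summation gives the bound on $a_\alpha$, because $\operatorname{dist}(x\pm x_\alpha,2\mathbb Z)\ge|x-x_\alpha|$. The derivative bound follows from $|t-N|\le Cn_j$ on the support of $B_j$. ∎

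### A.2 Additional Lemmas

Write $q=\sum z_\alpha\varphi_\alpha$ and $\Lambda=\log^3n$. Outside $S_\alpha=[x_\alpha-\Lambda d_\alpha,x_\alpha+\Lambda d_\alpha]$, the function $\varphi_\alpha$ is negligible. Each point lies in $\tilde O(1)$ of the $S_\alpha$.

For an interval $I$, let $\mathcal A_I=\{\alpha:S_\alpha\subset I\}$, except that $\mathcal A_{[0,1]}$ contains all indices. Let $V_I$ be the corresponding span. Any subinterval $I'$ contains $N|I'|+\tilde O(1)$ of the centers $x_\alpha$, $\alpha\in\mathcal A_I$. The function $k_I=\sum_{\mathcal A_I}\varphi_\alpha^2$ satisfies
$$
\int_I|k_I-N|\lessapprox1. \tag{S.3}
$$
Indeed, $k_I\le k_{[0,1]}=N+\sum_{j=1}^p\cos(2\pi jx)$, the last sum has $L^1$ norm $O(\log N)$, and $\int_Ik_I=N|I|+\tilde O(1)$.

Decompose $q=u+y$ with $y\in V_I$ and $u\perp V_I$. A *fibre over $I$* is a set on which $u$ and $\|y\|$ are fixed. On a fibre, $\gamma$ is fixed outside $I$ up to negligible terms, and the prior makes $y$ uniform on a sphere. Write $E_\circ$ for expectation under this uniform law. Put
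$$
\bar\gamma=E_\circ\gamma,\qquad Q_I=\sigma^{-2}\sum_{X_i\in I}F(X_i)^2,\qquad R_I=\sum_{\alpha\in\mathcal A_I}(Nz_\alpha^2-\Lambda)_+ .
$$
In the next two lemmas, $N|I|\ge n^{\varepsilon/2}$ and $\|y\|^2+\int_Iu^2\le C|I|$.

**Lemma S.1.** *For a symmetric operator $P$ on $V_I$ with $\|P\|_{op}\le cN$, and $b\in V_I$,*
$$
\log E_\circ\exp\{\langle y,Py\rangle-E_\circ\langle y,Py\rangle+\langle b,y\rangle\}\le C\big(\|P\|_F^2/N^2+\|b\|^2/N\big). \tag{S.4}
$$
*Moreover $E_\circ e^{cR_I}\le2$, and for $\|\phi\|_\infty\le t\le cN$,*
$$
\log E_\circ\exp\Big\{\Big|\int_I\phi\,d(\gamma-\bar\gamma)\Big|+t\sup_I|\gamma-\bar\gamma|\Big\}\le C\big(|I|t^2/N+\log n\big). \tag{S.5}
$$

*Proof.* Realize the direction of $y$ as that of a centered isotropic Gaussian vector $y'$ with $E\|y'\|^2=\|y\|^2$. Its coordinates have variance $O(1/N)$. We have $E(\langle y',Py'\rangle\mid y)=\langle y,Py\rangle$ and $E(y'\mid y)=c'y$ with $c'\ge1/2$. Jensen's inequality reduces (S.4) to the Gaussian moment generating function.

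For $\int_I\phi\,d\gamma$, the quadratic part has $\|P\|_F^2\le CN|I|t^2$ and the linear part has $\|b\|^2\le4t^2\int_Iu^2$. Apply this also to multiples of indicators of subintervals, with endpoints on a grid of mesh $n^{-3}$. Since $\gamma'\le CN$, this and Cauchy–Schwarz give (S.5).

Finally, $R_I$ is the maximum over subsets $\mathcal S$ of $\sum_{\mathcal S}(Nz_\alpha^2-\Lambda)$. Summing (S.4) over subsets gives $E_\circ e^{cR_I}\le(1+Ce^{-c\Lambda})^N\le2$. ∎

**Lemma S.2.** *Cut $I$ into $m\ge2$ cells $J$ of length $\ell$, with $N\ell\ge n^{\varepsilon/2}$. Let $\mu_J\asymp\ell$ sum to $\|y\|^2$. There is a subset of the fibre, of uniform measure at least*
$$
\exp\Big\{\frac{N\ell}2\sum_J\log\frac{m\mu_J}{\|y\|^2}-\tilde O(m)\Big\},
$$
*on which every cell $J=[a,a+\ell]$ satisfies*
$$
\gamma(x)-\gamma(a)=\int_a^xu^2+\mu_J\frac{x-a}\ell+\tilde O\big(\sqrt{\ell/N}\big),\qquad x\in J.
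$$
*At $x=a+\ell$ the error is $O(n^{-3})$.*

*Proof.* Write $y=\sum_Jy_J+y_*$ orthogonally, with $y_J\in V_J$. The dimensions are $N\ell+\tilde O(1)$ for each $y_J$, and between $1$ and $\tilde O(m)$ for $y_*$. The squared norms, divided by $\|y\|^2$, are Dirichlet with half these dimensions as parameters.

Require $n^{-8}/2\le\mu_J-\|y_J\|^2\le n^{-8}$ for all $J$. With $k=N\ell/2$, Stirling's formula gives
$$
\log\Gamma(mk)-m\log\Gamma(k)=mk\log m+\tilde O(m).
$$
The dimension errors, the factor for $y_*$, and the volume of the required box each change the logarithm of the probability by $\tilde O(m)$. The requirement therefore has the stated probability. Under it, $\|y_*\|\le n^{-3}$. Since $y_J$ is negligible outside $J$ and orthogonal to $u$, the claim at $a+\ell$ follows.

Given their norms, the $y_J$ are independent and uniform. By (S.3) and (S.5), applied to $u+y_J$ with $t=\sqrt{N/\ell}$, the claim inside each cell has conditional probability at least $1/2$. This costs a further factor $2^{-m}$. ∎

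Up to a constant, the log-likelihood of the observations in $I$ is
$$
\mathcal L_I=\sigma^{-2}\sum_{X_i\in I}\{\epsilon_i+e(X_i)\}F(X_i)-Q_I/2 .
$$

**Lemma S.3.** *Cut $I$ into $m$ cells of length $\ell\ge1/N$. There is a function $\psi$, not depending on $q$, such that*
$$
|\mathcal L_I+Q_I/2|\le Q_I/4+\tilde O(m+n|I|\delta_n^2)+\sigma^{-2}\Big|\int_I\psi\,dF\Big| .
$$
*It satisfies $\|\psi\|_\infty\lessapprox\sqrt{n\ell}$, and its oscillation over any interval of length $1/N$ is $\tilde O(\sqrt{n/N})$.*

*Proof.* Let $\bar\epsilon_i$ be the average error in the cell containing $X_i$, and put $\psi(x)=\sum_{X_i\in I,\,X_i\le x}(\epsilon_i-\bar\epsilon_i)$. The bounds on $\psi$, and $\sum_{X_i\in I}\bar\epsilon_i^2\lessapprox m$, follow from our choice of data. Sum the terms $(\epsilon_i-\bar\epsilon_i)F(X_i)$ by parts. Apply $|ab|\le a^2+b^2/4$ to the terms $\{\bar\epsilon_i+e(X_i)\}F(X_i)$. ∎

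### A.3 A Global Bound

We omit the subscript $I$ when $I=[0,1]$.

**Lemma S.4.** *With overwhelming probability, $Q+R\le CNn^{-\varepsilon/5}$ and $\|\Delta\|_\infty\le Cn^{-\varepsilon/5}$.*

*Proof.* Take $m=\lceil n^{1/3}\rceil$. Since $\operatorname{TV}(F)\le C$, Lemma S.3 gives $|\mathcal L+Q/2|\le Q/4+\tilde O(n^{1/3})$. Apply Lemma S.2 with $\mu_J=\gamma_0(J)$. On the resulting set, $\|\Delta\|_\infty\lesssim1/m$ and $Q\lesssim n^{1/3}$. By Jensen's inequality, its prior mass is at least $\exp\{H_0-\tilde O(n^{1/3})\}$, where $H_0=\frac N2\int\log\gamma_0'$. Thus
$$
d\Pi_n\le\exp\{-H_0-Q/4+\tilde O(n^{1/3})\}\,d\Pi. \tag{S.6}
$$
In particular, $Q\le CN$ with overwhelming probability.

Assume this bound, and let $t=C_1(N/n)^{1/5}$. Every interval of length $t$ contains a design point with $|F|\lesssim C_1^{-5/2}t^2$. Choose such points across $[0,1]$, with gaps between $t$ and $3t$. For large $C_1$, (S.2) shows that $g\circ\gamma$ and $g\circ\gamma_0$ move in the same direction between consecutive points on one monotone piece of $g\circ\gamma_0$. Hence $g\circ\gamma$ has an extremum within $6t$ of each $\theta_k^*$. It has only $M$ interior extrema, so $|\theta_k-\theta_k^*|\le6t$.

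At the chosen points farther than $6t$ from all $\theta_k^*$, the values of $\gamma$ and $\gamma_0$ therefore lie on the same piece of $g$. There (S.2) gives $|\Delta|\lesssim t$. Monotonicity extends this to $\|\Delta\|_\infty\lesssim t\lesssim n^{-\varepsilon/5}$.

Next let $T$ be the matrix of the form $\int q^2/\gamma_0'$ on $V$. Let $\Pi_T$ be the law of $y'/\|y'\|$ for $y'\sim\mathcal N(0,(NT)^{-1})$. Then
$$
\frac{d\Pi}{d\Pi_T}=(\det T)^{-1/2}\langle q,Tq\rangle^{N/2}.
$$
Jensen's inequality, applied to each eigenfunction of $T$, and (S.3) give
$$
\log\det T\ge-\int k_{[0,1]}\log\gamma_0'=-2H_0+\tilde O(1).
$$
Integration by parts gives $\langle q,Tq\rangle\le1+C\|\Delta\|_\infty$. On the event already obtained, (S.6) therefore becomes
$$
d\Pi_n\le\exp\{CNn^{-\varepsilon/5}-Q/4\}\,d\Pi_T .
$$
This bounds $Q$. The eigenvalues of $T$ lie in $[1/B,B]$, so $\|y'\|\ge c$ except with probability $e^{-cN}$. The subset argument of Lemma S.1, applied to $y'$, gives $\Pi_T(R>s)\le2e^{-cs}+e^{-cN}$. This bounds $R$. ∎

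### A.4 Local Bounds

Fix $x_0$ and $\nu$ as in Section 3.3. Put
$$
\tau=n^{-\varepsilon/45},\qquad K=n^{c_*},\qquad L_j=\tau^3K^{-j},
$$
where $c_*$ is a sufficiently small positive multiple of $\varepsilon$. Let $j_*$ be the last index with $L_j\ge K^4h$. It is at least one and is bounded in $n$. Set $I_0=[0,1]$ and $I_j=[x_0-L_j,x_0+L_j]$ for $j\ge1$. For $h\le L\le L_0$, define
$$
\mathcal E(L)=(L/h)^{\nu+1}+NL^3,\qquad \eta(L)=\frac{\mathcal E(L)}{NL}.
$$
Then $\eta(L)$ increases, $\eta(L)/L^2$ decreases, and $L^2\le\eta(L)\le2\tau^6$ by Assumption 2.

**Lemma S.5.** *With overwhelming probability, for $0\le j\le j_*$,*
$$
Q_{I_j}+R_{I_j}\lessapprox\mathcal E(L_j),\qquad \sup_{I_j}|\Delta|\lessapprox L_j\sqrt{\eta(L_j)}. \tag{S.7}
$$
*At the last scale write $L=L_{j_*}$, $I_*=I_{j_*}$, $D=L\sqrt{\eta(L)}$, and $\Xi(x)=\sum_{\alpha\in\mathcal A_{I_*},\,x_\alpha\le x}z_\alpha^2$. With overwhelming probability there are $v\in[0,\tau^2]$ and $v'\in\mathbb R$, depending on $q$, such that*
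$$
\gamma(x)=\Xi(x)+vx+v'+\tilde O(\tau D)\qquad(x\in I_*), \tag{S.8}
$$
$$
|\Delta(x)-\Delta(x_0)|\lessapprox\tau D\qquad(|x-x_0|\le\tau^2L). \tag{S.9}
$$

*Proof.* Lemma S.4 gives (S.7) for $j=0$. Suppose it holds for all indices below $j$. Write $L=L_j$, $\mathcal E=\mathcal E(L)$ and $\eta=\eta(L)$.

Consider intervals $I=[x_-,x_+]$ whose endpoints are design points on opposite sides of $x_0$, at distances between $L$ and $2L$. Cut $I$ into $m=\lceil(L/h)^{\nu+1}\rceil\ge K^4$ cells of length $\ell$. Then $N\ell\ge n^\varepsilon$ and
$$
nL^{2\nu}\ell^2\asymp N,\qquad \frac1{N\ell}\lesssim\eta,\qquad nL\delta_n^2\lessapprox\mathcal E. \tag{S.10}
$$
The last bound holds because $n^{1/7}h\le(Nh^3)^{1/7}\le1+Nh^3$.

Call a fibre over such an $I$ *good* if one of its points satisfies
$$
|\Delta(x_\pm)|\le K^2\ell\sqrt\eta, \tag{S.11}
$$
and there is a tone $u_0=\operatorname{Re}(a_0e^{i\pi Nx})$, with a constant $|a_0|\le\tau$, such that
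$$
\int_J|u^2-u_0^2|\le\tau\ell\sqrt\eta\qquad\text{for every cell }J. \tag{S.12}
$$

*Step 1: a point satisfying the earlier bounds lies on a good fibre.* Sum the function
$$
F(x)^2+\frac1n\sum_{\alpha\in\mathcal A_{I_{j-1}},\ S_\alpha\ni x}\frac{(Nz_\alpha^2-\Lambda)_+}{d_\alpha}
$$
over the design points in $I_{j-1}$. The sum is $\tilde O(\mathcal E(KL))=\tilde O(K^3\mathcal E)$. There are of order $nL$ candidates for each endpoint, so we can choose $x_\pm$ at which the function is $\tilde O(K^3N\eta/n)$.

The previous scale gives $|\Delta(x_\pm)|=o(L)$, so $|F(x_\pm)|\gtrsim L^\nu|\Delta(x_\pm)|$. With (S.10), this proves (S.11).

On $I$, the function $u$ consists of $\tilde O(1)$ terms $z_\alpha\varphi_\alpha$, each with $S_\alpha$ containing an endpoint. If $\alpha\in\mathcal A_{I_{j-1}}$, our choice gives $z_\alpha^2\lessapprox1/N+K^3\eta d_\alpha$. Hence
$$
\int_J(z_\alpha\varphi_\alpha)^2\lesssim z_\alpha^2\min(1,\ell/d_\alpha)\lessapprox K^3\eta\ell .
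$$

For each remaining $\alpha$, let $l\le j-2$ be the last index with $\alpha\in\mathcal A_{I_l}$. Since $S_\alpha$ meets $I$ and is not contained in $I_{l+1}$, we have $L_l\lessapprox Kd_\alpha$. Also $z_\alpha^2\lessapprox L_l\eta(L_l)$ by (S.7). For $x\in I$, Lemma 1 now gives
$$
|z_\alpha a_\alpha(x_0)|^2\lessapprox K\tau^6,\qquad
z_\alpha^2|a_\alpha(x)-a_\alpha(x_0)|^2\lessapprox K^3L^2\frac{\eta(L_l)}{L_l^2}\le K^3\eta .
$$
Let $a_0$ be the sum of these $z_\alpha a_\alpha(x_0)$. Then $|a_0|^2\lessapprox K\tau^6$ and $\int_J(u-u_0)^2\lessapprox K^3\eta\ell$. By Cauchy–Schwarz, the left side of (S.12) is $\tilde O(K^3\tau^3\ell\sqrt\eta)$. This suffices for small $c_*$.

*Step 2: a set of good fits on a good fibre.* Let $v=|a_0|^2/2$ and $\rho_*=\rho-v$. The function $u_0^2-v$ has mean zero and period $1/N$.

Take $\mu_J=\gamma_0(J)-\int_Ju^2$, subtracting $\Delta(x_-)$ in the first cell and adding $\Delta(x_+)$ in the last. These masses sum to $\|y\|^2$. They equal $\ell\{\rho_*+O(\sqrt\eta)\}$, with an extra factor $K^2$ in the error for the two outer cells. Since $m\ge K^4$,
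$$
\|y\|^2=|I|\{\rho_*+O(\sqrt\eta)\},\qquad
N\ell\sum_J\log\frac{m\mu_J}{\|y\|^2}\ge-CN\ell(m+K^4)\eta\ge-C'\mathcal E .
$$
Here the linear terms in the expansion of the logarithm cancel.

Lemma S.2 gives a set $\mathcal B$ of uniform measure at least $e^{-\tilde O(\mathcal E)}$. On it, $|\Delta|\lessapprox\ell\sqrt\eta$ in the inner cells and $|\Delta|\lessapprox K^2\ell\sqrt\eta$ in the outer ones. Since $|F|\lesssim L^\nu|\Delta|$ on $I$, (S.10) gives $Q_I\lessapprox\mathcal E$ on $\mathcal B$.

*Step 3: the noise.* We have $\bar\gamma'=u^2+\|y\|^2k_I/\dim V_I$. By (S.3), (S.11) and (S.12),
$$
\int_I|\bar\gamma'-\gamma_0'-(u_0^2-v)|\lessapprox L\sqrt\eta,\qquad \sup_I|\bar\gamma-\gamma_0|\lessapprox L\sqrt\eta. \tag{S.13}
$$
Take $\psi$ from Lemma S.3 and put $\phi=\psi\,g'(\gamma_0)$. Then $\|\phi\|_\infty\lessapprox L^\nu\sqrt{n\ell}\lesssim N\sqrt\eta$. From $dF=g'(\gamma_0)\,d\Delta+\{g'(\gamma)-g'(\gamma_0)\}\,d\gamma$ and $\gamma(I)\lesssim L$, we get
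$$
\Big|\int_I\psi\,dF\Big|\le\Big|\int_I\phi\,d\Delta\Big|+\tilde O(N\sqrt\eta)\sup_I|\Delta| .
$$
Integrating one period at a time, the oscillation bound for $\psi$ gives
$$
\Big|\int_I\phi\,(u_0^2-v)\Big|\lessapprox L^{\nu+1}\sqrt{n/N}+1\lesssim\mathcal E .
$$
Split $\Delta=(\gamma-\bar\gamma)+(\bar\gamma-\gamma_0)$. By the last display and (S.13), the second part contributes $\tilde O(\mathcal E)$. The first part is controlled by (S.5) with $t=\tilde O(N\sqrt\eta)=o(N)$. Thus, for some $U\ge0$,
$$
|\mathcal L_I+Q_I/2|\le Q_I/4+\tilde O(\mathcal E)+U,\qquad \log E_\circ e^{2U}\lessapprox\mathcal E .
$$

*Step 4: the conditional posterior.* Cauchy–Schwarz gives $E_\circ(1_{\mathcal B}e^{-U})\ge(E_\circ1_{\mathcal B})^2/E_\circ e^U$. Hence $E_\circ e^{\mathcal L_I}\ge e^{-\tilde O(\mathcal E)}$. On a good fibre, the posterior therefore has density at most $\exp\{\tilde O(\mathcal E)+U-Q_I/4\}$ with respect to the uniform law.

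By Cauchy–Schwarz and Markov's inequality, every $\Upsilon\ge0$ with $\log E_\circ e^\Upsilon\lessapprox\mathcal E$ then satisfies
$$
Q_I+\Upsilon\lessapprox\mathcal E \tag{S.14}
$$
except with conditional posterior probability $e^{-\mathcal E}$, which is negligible. By Lemma S.1 we may take $\Upsilon=cR_I$ and $\Upsilon=N\sqrt\eta\sup_I|\gamma-\bar\gamma|$. There are at most $n^2$ intervals $I$, and each contains $I_j$. Step 1, (S.13) and a union bound prove (S.7).

*Step 5: the last scale.* Continue on a good fibre with $j=j_*$. For $x\in I_*$, let $y^-$ collect the terms of $y$ with $S_\alpha$ to the left of $x$, and let $y^x$ collect those with $S_\alpha\ni x$. Orthogonality and localization give
$$
\gamma(x)-\gamma(x_-)=\|y^-\|^2+\int_{x_-}^x(u+y^x)^2 .
$$
Every $\alpha\in\mathcal A_I$ has $z_\alpha^2\lessapprox L\eta$, so $\|y^x\|^2\lessapprox L\eta$. Also $\int_Iu^2\lesssim\tau^2L$. By (S.12), the integral above is $v(x-x_-)+\tilde O(\tau D)$. Finally, $\|y^-\|^2-\Xi(x)$ is constant in $x$ up to $\tilde O(1)$ terms $z_\alpha^2$. Since $L\eta\le\tau D$, this proves (S.8).

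For $|x-x_0|\le\tau^2L$, the increment $\Xi(x)-\Xi(x_0)$ has $\tilde O(N\tau^2L)$ terms. Its $E_\circ$-mean is $\rho_*(x-x_0)+\tilde O(\tau D)$. There are at most $N+1$ distinct increments. By (S.4), we may take $\Upsilon$ in (S.14) to be $N\sqrt\eta/\tau$ times their largest absolute deviation from the mean. That deviation is therefore $\tilde O(\tau D)$. Together with (S.8) and $L^2\le D$, this gives (S.9). ∎

### A.5 Proof of Proposition 1

Let $\mathcal G_\nu$ be the Green function of $-d^2/dt^2+t^{2\nu}$ with pole $0$. We have $\mathcal G_0(t)=e^{-|t|}/2$ and, by Mehler's formula,
$$
\mathcal G_1(t)=\int_0^\infty(2\pi\sinh2s)^{-1/2}\exp\{-\tfrac12t^2\coth2s\}\,ds. \tag{S.15}
$$
With $t=x-x_0$ and $h_0=\{N/(2\Theta)\}^{1/(2\nu+2)}\asymp h$, scaling gives $G(x)=(2h_0/N)\,\mathcal G_\nu(t/h_0)$. Set $G'(x_0)=0$. Then
$$
\|G\|_\infty\lesssim h/N,\qquad \|G'\|_\infty+\operatorname{TV}(G')\lesssim1/N,
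$$
and both functions are negligible outside the interior of $I_*$.

All integrals and sums over observations below are restricted to $I_*$. We write $O^*(a)$ for a quantity bounded by $K^Ca$, with $C$ an absolute constant. In particular $L=O^*(h)$ and $D=O^*(r)$.

On the fibres over $I_*$, define the tangent vector field
$$
A=\frac12\sum_{\alpha\in\mathcal A_{I_*}}\{G'(x_\alpha)-\bar G\}z_\alpha\frac\partial{\partial z_\alpha},\qquad \bar G=\|y\|^{-2}\int G'\,d\Xi .
$$
Its divergence on a fibre is $\frac12\sum_\alpha G'(x_\alpha)-\frac12\bar G\dim V_{I_*}$. The divergence theorem on each fibre gives the exact identity
$$
E_n\{A\Phi+\Phi\,(\operatorname{div}A+A\mathcal L)\}=0. \tag{S.16}
$$
We evaluate its terms on the event of Lemma S.5.

*The divergence.* The count of centers in Section A.2 gives $\sum_\alpha G'(x_\alpha)=\tilde O(1/N)$. By (S.8), $\Xi(x)=\rho x+\text{const}+O^*(\tau h)$. Hence $\|y\|^2/\dim V_{I_*}=\{\rho+O^*(\tau)\}/N$.

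The linear term in (S.8) integrates to zero against $G'$, so
$$
\int G'\,d\Xi=\int G'\,d\Delta-\int G\gamma_0''+O^*(\tau r/N).
$$
Both integrals on the right are $O^*(r/N)$. The equation for $G$ gives $\frac N2\int G'\,d\Delta=\Delta(x_0)-\Theta\int t^{2\nu}G\Delta$. Consequently,
$$
\operatorname{div}A=-\xi+\frac\Theta\rho\int t^{2\nu}G\Delta+\frac N{2\rho}\int G\gamma_0''+O^*(\tau r). \tag{S.17}
$$

*The motion of the warp.* We have $A\gamma(x)=\int_0^xq\sum_\alpha\{G'(x_\alpha)-\bar G\}z_\alpha\varphi_\alpha$, which is negligible outside $I_*$. Inside $I_*$, each index with $S_\alpha$ to the left of $x$ contributes $\{G'(x_\alpha)-\bar G\}z_\alpha^2$. By Cauchy–Schwarz, those with $S_\alpha\ni x$ contribute $\tilde O(L\sqrt\eta/N)$ in total. The approximation of $\Xi$ above gives $\bar G=O^*(\tau/N)$, and then
$$
A\gamma=\rho G+O^*(\tau h/N),\qquad \operatorname{TV}(A\gamma)=O^*(h/N). \tag{S.18}
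$$
The variation bound is again Cauchy–Schwarz.

*The likelihood.* Put $H=g'(\gamma)A\gamma$, so that
$$
A\mathcal L=\sigma^{-2}\sum_i\{\epsilon_i+e(X_i)-F(X_i)\}H(X_i).
$$
Taylor's formula and Assumption 3 give $g'(u)=(\kappa/\rho)t^\nu+O^*(\tau h^\nu)$ for all $u$ between $\gamma(x)$ and $\gamma_0(x)$. Therefore
$$
F=\frac\kappa\rho t^\nu\Delta+O^*(\tau h^\nu r),\qquad H=\kappa t^\nu G+O^*\Big(\frac{\tau h^{\nu+1}}N\Big),\qquad \operatorname{TV}(H)=O^*\Big(\frac{h^{\nu+1}}N\Big).
$$
We treat the three parts of $A\mathcal L$ in turn, using $nh^{2\nu+2}=N$.

First, (S.1) with $m=\lceil1/\tau\rceil$ gives
$$
\sum_i\epsilon_i(H-\kappa t^\nu G)(X_i)=O^*\big(\sqrt{\tau h/N}\big).
$$

Second, (S.1) with $m=1$, the bound $\operatorname{TV}(\Delta)=O^*(h)$ on $I_*$, and the Lipschitz property of $w$ give
$$
\sigma^{-2}\sum_iF(X_i)H(X_i)=\frac\Theta\rho\int t^{2\nu}G\Delta+O^*(\tau r).
$$

Third, since $|e|+|e'|\lesssim\delta_n$, the same argument gives
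$$
\sum_ie(X_i)H(X_i)=n\,w(x_0)\kappa\,e(x_0)\int t^\nu G+O^*(\tau\delta_nh^{-\nu}).
$$
If $\nu=1$, the integral vanishes by symmetry, and $hr=(nh)^{-1/2}+h^3\ge n^{-3/7}$. If $\nu=0$, the whole expression is $O^*(\delta_n)$, and $r\ge n^{-2/5}$. In both cases this part is $O^*(\tau r)$.

*Conclusion.* On adding (S.17), the terms $\int t^{2\nu}G\Delta$ cancel:
$$
\operatorname{div}A+A\mathcal L=-(\xi-\hat\xi)+O^*(\sqrt\tau\,r).
$$
By (S.18), $A\xi=G(x_0)+O^*(\tau r^2)$. The field attached to one stationary point moves the coordinates $\xi$ of the others negligibly.

For small $c_*$, the factor $K^C\sqrt\tau$ is a negative power of $n$. Off the overwhelming event, all the error terms are bounded by a fixed power of $n$. The estimates therefore hold in $L^2(\Pi_n)$. Divide (S.16) by $r$ and apply Cauchy–Schwarz to obtain the first assertion.

For $\nu=1$, we have $\gamma_0(\theta_k)-\gamma_0(\theta_k^*)=-\Delta(\theta_k)$. By (S.7) and monotonicity, $|\theta_k-\theta_k^*|\lessapprox D\lesssim\tau^3L$. Thus (S.9) applies and gives $\theta_k-\theta_k^*=-\xi_k+\tilde O(\tau D)$. For $\nu=0$, Taylor's formula gives $f(x_0)-f_0(x_0)=\kappa\xi+\tilde O(\delta_n+D^2)$. Both errors are $O^*(\tau r)$. ∎

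### A.6 Proofs of Theorems 1 and 2 and Corollary 2

*The posterior law.* Take $\Phi(\zeta)=e^{i\langle s,\zeta\rangle}$ in Proposition 1. The posterior characteristic function $\varphi$ of $\zeta$ satisfies $\partial_k\varphi(s)=-v_ks_k\varphi(s)+o(1)$, locally uniformly in $s$. Integrating along rays gives
$$
\varphi(s)=\exp\Big(-\frac12\sum_kv_ks_k^2\Big)+o(1).
$$
Taking $\Phi=\zeta_k$ gives $E_n\zeta_k^2=v_k+o(1)$. The $v_k$ are bounded. Along any subsequence on which they converge, we thus have weak convergence together with convergence of second moments. Hence the $W_2$ distance from the posterior of $\zeta$ to $\mathcal N(0,\operatorname{diag}(v_k))$ tends to zero. All bounds used are uniform over the models, templates and data fixed above.

The second assertion of Proposition 1 transfers this to $\theta$ and $f(x)$, with $\hat\theta_k=\theta_k^*-\hat\xi_k$ and $\hat f=f_0(x)+\kappa\hat\xi$. Evaluating the beta integrals that arise from (S.15) gives
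$$
\mathcal G_1(0)=c_0,\qquad \int\mathcal G_1=\int_0^\infty(\cosh2s)^{-1/2}ds=\sqrt\pi\,c_0 .
$$
Also $\mathcal G_0(0)=1/2$ and $\int\mathcal G_0=1$. Since $G(x_0)=2h_0\mathcal G_\nu(0)/N$ and $\frac N2\int G=h_0^2\int\mathcal G_\nu$, the stated posterior variances and biases follow.

*The sampling law.* Given the design, the $\hat\xi_k$ are jointly Gaussian with negligible covariances. By (S.1), each variance is $\{1+o_P(1)\}\,\Theta\int t^{2\nu}G^2$.

Multiply the equation for $G$ by $G$ and integrate. Then multiply it by $tG'$ and integrate over each half-line. The two results are
$$
\frac N2\int G'^2+\Theta\int t^{2\nu}G^2=G(x_0),\qquad \frac N2\int G'^2=(2\nu+1)\,\Theta\int t^{2\nu}G^2 .
$$
The sampling variance is therefore asymptotic to $G(x_0)/(2\nu+2)$. This is one quarter of the posterior variance at a stationary point, and one half at an ordinary point. Theorems 1 and 2 follow. ∎

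*Proof of Corollary 2.* Let $\tilde G$ be the Green function for $4N$. Quadrupling $N$ doubles $h_k^2$, so the bias of $2\bar\theta-\bar\theta'$ is $o(n^{-2/7})$. Also $\tilde G(x_0)=4^{-3/4}s_k^2$. Testing each Green equation against the other function gives
$$
\frac N2\int G'\tilde G'+\Theta\int t^2G\tilde G=\tilde G(x_0),\qquad 2N\int G'\tilde G'+\Theta\int t^2G\tilde G=G(x_0).
$$
The asymptotic covariance of the two centers is thus $\Theta\int t^2G\tilde G=(\sqrt2-1)s_k^2/3$. Their asymptotic variances are $s_k^2/4$ and $4^{-3/4}s_k^2/4$. The combination is asymptotically normal with independent coordinates and variances $c_1^2s_k^2$. Finally, $\Sigma=\operatorname{diag}(s_k^2)+o_P(n^{-4/7})$ by Theorem 1. ∎
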